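# Channel Gain Cartography From the Perimeter of a Convex Area: Sharp Stability and Minimax Rates in the Short-Wavelength Ellipse Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Channel gain maps are often built from radios that surround an area without entering it. This paper asks whether such measurements determine the gains of interior links. The setting is the planar normalized ellipse model with excess path length $\delta$, and a square-integrable spatial loss field (SLF) supported in a fixed compact subset of a bounded convex area. For every such area and all sufficiently small $\delta$, the perimeter gains determine the SLF, and the root-mean-square error over all links is at most $C\delta^{-1/2}$ times that over perimeter links. For piecewise smooth perimeters this factor is sharp. For those perimeters, fixed small $\delta$, and SLFs of bounded energy, ridge regression on the $M$ links among evenly spaced perimeter radios has mean-square map error of order $M^{-3/2}+(\sigma^2/M)^{3/5}$ under Gaussian noise of variance $\sigma^2$. No adaptive choice of $M$ links of length at least $\delta$, anywhere in the plane, has a better worst-case rate. The main tool is an exact energy identity that needs no smoothness of the perimeter.**

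***Index Terms*—Channel gain cartography, Fresnel zone, minimax estimation, RF tomography, stability.**

## I. Introduction

Cognitive radios can reuse spectrum only if they can predict interference on links that nobody has measured. Channel gain cartography supplies such predictions by relating the shadowing on all links to one spatial loss field (SLF) [2], [3]. The standard relation is the normalized ellipse model [4], in which a link integrates the SLF over its first Fresnel zone. See [5] for a survey.

Lee, Kim, and Giannakis [1] estimated the SLF under a low-rank plus sparse prior. Their real data, from [6], came from twenty radios on the boundary of a square. They drew gain maps for an interior location and assessed prediction on held-out perimeter links. This rests on a premise shared by all perimeter deployments: a field that explains the perimeter links also explains the interior ones. We are not aware of a proof for the ellipse model, even with noiseless measurements between all perimeter points. Recent work on gain maps instead uses learned estimators [7] or assumes variation bounds on the map itself [8].

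For straight rays the question is classical [9]. For solid ellipses, Moon [10] treated a family with fixed eccentricity and foci on a line. The Fresnel family has a fixed excess path length $\delta$, and three features keep it outside the general theory of Radon transforms [11]–[13]. First, the contributions of the two long edges of an ellipse can cancel, so the Bolker condition fails. The closest precedent is the work of Stefanov and Uhlmann [14], who used compact support and the wave equation to resolve such cancellation for circles centered on a closed curve. Second, the two edges merge as $\delta\to0$, which is the regime of interest. Third, the uniqueness theorems of [11]–[13] need analytic or generic smooth data. Smoothness alone does not suffice in general [15], and a square is not even smooth.

The present work establishes the premise for SLFs supported in a fixed compact subset of a convex area.

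- For every convex perimeter and all small $\delta$, perimeter links determine the SLF stably. Errors on them are amplified by $O(\delta^{-1/2})$ over the whole map (Theorem 1).
- For piecewise smooth perimeters, this order is exact (Proposition 1).
- For piecewise analytic perimeters, uniqueness holds whenever $\delta$ is less than twice the distance from the SLF to the perimeter (Proposition 2).
- For piecewise smooth perimeters and fixed small $\delta$, static perimeter radios attain the minimax rate over SLFs of bounded energy. Measuring interior links of length at least $\delta$ cannot improve that rate (Theorem 2).

The key idea is to write an ellipse integral as the difference of two one-sided integrals, each of which obeys an exact conservation law. The law comes from replacing a curve by its secant, a two-point linearization related to Kuranishi's trick and to [16]. It is combined with a positive-commutator argument and with a moment recursion in the spirit of Strichartz [17] and Boman [18].

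Section II states the model. Section III develops the energy identity and the stability results. Section IV treats finitely many radios, and Section V concludes. Longer proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is an $L^2$ norm, $\|\cdot\|_r$ is the norm of $H^r(\mathbb R^2)$, and $\langle\xi\rangle:=(1+|\xi|^2)^{1/2}$. Unless indicated otherwise, positive constants $c,C$ depend only on the sets $\mathcal A,\mathcal K$ below. The relation $\asymp$ means equality up to such constants.

## II. System Model and Problem Statement

Let the area $\mathcal A$ be an open convex set, scaled to lie in the unit disk. Let $\mathcal K\subset\mathcal A$ be compact and convex with nonempty interior, and let the SLF be $f\in L^2(\mathcal K)$. A link $(x,x')$ of length $d:=|x-x'|$ has gain $G_0-10\gamma\log_{10}d+s_f(x,x')$ in dB, with known $G_0$ and $\gamma$. As in [1, eqs. (3), (4)],

$$s_f(x,x'):=\frac1{\sqrt d}\int_{\phi<\delta}f(y)\,dy,\qquad \phi:=|y-x|+|y-x'|-d. \tag{1}$$

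The parameter $\delta$ is usually half a wavelength. The ellipse $\{\phi<\delta\}$ has semi-axes

$$a_1=\tfrac12(d+\delta),\qquad a_2=\tfrac12\sqrt{\delta(2d+\delta)}. \tag{2}$$

Write $\|s\|_\partial$ for the $L^2$ norm on $\partial\mathcal A\times\partial\mathcal A$ with respect to arclength, and $\|s\|_{\mathcal A}$ for the $L^2$ norm on $\mathcal A\times\mathcal A$. The *amplification factor* $\Gamma(\delta)\in[0,\infty]$ is the least constant such that

$$\|s_f\|_{\mathcal A}\le\Gamma(\delta)\,\|s_f\|_\partial\quad\text{for all }f\in L^2(\mathcal K). \tag{3}$$

By linearity, (3) applies to the error of any SLF estimate supported in $\mathcal K$. The goals are to determine $\Gamma(\delta)$ and the accuracy attainable with finitely many radios.

The perimeter is called *piecewise smooth* (*piecewise analytic*) if it consists of finitely many regular compact $C^\infty$ (analytic) arcs. Polygons and circles have both properties.

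## III. Channel Gain Prediction From Perimeter Links

### A. Problem Reformulation

Index oriented lines by $z=(p,\theta)\in\mathcal Z:=[-3,3]\times S^1$, with measure $dz=dp\,d\theta$. Put $\nu:=(\cos\theta,\sin\theta)$ and $\nu^\perp:=(-\sin\theta,\cos\theta)$. A point $y$ has coordinates $n:=y\cdot\nu-p$ across the line and $t:=y\cdot\nu^\perp$ along it.

Fix compact convex sets $\mathcal K_1,\mathcal K_2\subset\mathcal A$ with $\mathcal K\subset\operatorname{int}\mathcal K_1$ and $\mathcal K_1\subset\operatorname{int}\mathcal K_2$. A line meeting $\mathcal K_2$ crosses $\partial\mathcal A$ at two points, at an angle of at least $c$ with every supporting line there. Hence the correspondence between such lines and their ordered endpoints is bi-Lipschitz. The chord length $d(z)$ and the midpoint coordinate $\bar t(z)$ are therefore Lipschitz. Extend them to Lipschitz functions on $\mathcal Z$ with $d\ge c$.

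Choose $u_0<1$ such that $2|t-\bar t|/d<u_0$ at every point of $\mathcal K_2$, on every line through that point. Let $\omega>0$ be smooth, equal to $\sqrt{1-u^2}$ for $|u|\le u_0$, and constant for $|u|\ge1$. For $\epsilon$ of either sign, define

$$w(t,z,\epsilon):=\tfrac12\sqrt{2d+\epsilon^2}\;\omega\!\left(\frac{2(t-\bar t)}{d+\epsilon^2}\right),$$

$$V_\epsilon f(z):=\int f(y)\,1\{n>\epsilon w\}\,dy,\qquad T_\epsilon:=V_{-\epsilon}-V_\epsilon. \tag{4}$$

Let $\epsilon=\sqrt\delta$ be small and let $f$ be supported in $\mathcal K_1$. A point of $\mathcal K_1$ with $|n|\le C\epsilon$ projects onto the line at a point of $\mathcal K_2$. By (2), $T_\epsilon f=\sqrt d\,s_f$ on lines meeting $\mathcal K_2$. Also, $T_\epsilon f$ vanishes on all other lines, and $s_f$ on all other perimeter links. Thus

$$\|T_\epsilon f\|\asymp\|s_f\|_\partial. \tag{5}$$

An *amplitude* is a function $b(y,y',z)$, measurable in $z$ and smooth in $(y,y')$, each of whose $(y,y')$-derivatives is bounded for $|y|,|y'|\le2$ and $z\in\mathcal Z$. A family of amplitudes is $O(\epsilon)$ if each of these bounds is. With $e_j(y):=e^{ij\cdot y}$ for $j\in\mathbb Z^2$, a fixed cutoff gives the expansion

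$$b=\sum_{j,k}b_{jk}(z)\,e_j(y)\overline{e_k(y')}\qquad(y,y'\in\mathcal A),$$

in which $\sup|b_{jk}|$ decreases rapidly. Set $|||b|||:=\sum\langle j\rangle^2\langle k\rangle^2\sup|b_{jk}|$. For $f,g\in L^2(\mathcal A)$, define

$$Q_\epsilon[b](f,g):=\iiint b\;1\{n>\epsilon w\}\,1\{n'>\epsilon w'\}\,f(y)\overline{g(y')}\,dy\,dy'\,dz,$$

where primes denote evaluation at $y'$. Write $Q_\epsilon[b](f)$ when $g=f$. For $m=m(z)$, this is $\int m|V_\epsilon f|^2dz$.

Two classical facts on straight lines will be used.

(f1) The Radon transform $R=-\partial_pV_0$ maps elements of $H^r$ supported in $\mathcal A$ boundedly into $H^{r+1/2}(\mathbb R\times S^1)$ [9, Sec. II.5]. For an amplitude $a=\sum a_j(z)e_j(y)$, the weighted transform $R_af:=\sum a_jR(e_jf)$ therefore has this property for $r=-1/2$. If the $y$-derivatives of $a$ of every order are Lipschitz in $z$, it also has it for $r=-3/2$ and $r=1/2$.

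(f2) If $b$ is also smooth in $z$, then $Q_0[b]$ is the form of a pseudodifferential operator of order $-3$, with principal symbol

$$2\pi|\xi|^{-3}\,[\,b(y,y,z_+)+b(y,y,z_-)\,]. \tag{6}$$

Here $z_\pm$ are the two oriented lines through $y$ normal to $\xi$. Indeed, modulo a smooth function the kernel is $-\frac12\int|(y-y')\cdot\nu|\,\tilde b\,d\theta$, where $\tilde b$ is the mean of $b$ over $p$ between $y\cdot\nu$ and $y'\cdot\nu$. The Fourier transform of $-|\cdot|/2$ is $\lambda^{-2}$ away from $\lambda=0$, and setting $\xi=\lambda\nu$ gives (6). In particular, $\|V_0f\|\le C\|f\|_{-3/2}$.

### B. Energy Identity

Given $y,y',z$, let $r\mapsto\alpha_0+\alpha_1r$ be the affine function that agrees with $w(\cdot,z,\epsilon)$ at $t$ and $t'$. When $t=t'$ it is the tangent. Explicitly,

$$\alpha_1=\int_0^1w_t(t+u(t'-t))\,du,\qquad \alpha_0=w(t)-\alpha_1t.$$

*Lemma 1: For small $|\epsilon|$, there are uniformly bounded amplitudes $X$ (vector-valued) and $Y$ such that every smooth $m$ on $\mathcal Z$ satisfies*

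$$Q_0[m]=Q_\epsilon\big[\,m(z+\epsilon X)\,(1+\epsilon Y)\,\big]. \tag{7}$$

*Moreover, $X=X_0+O(\epsilon)$, where $X_0$ is continuous in $z$ and equals $(\alpha_0,-\alpha_1)|_{\epsilon=0}$ for $|p|\le2$.*

*Proof:* Fix $y,y'\in\mathcal A$. Each of these points satisfies $n>\epsilon w$ exactly when it lies in the half-plane $\{n>\epsilon(\alpha_0+\alpha_1t)\}$. That half-plane is the positive side of the line

$$z^*=\left(\frac{p+\epsilon\alpha_0}{\sqrt{1+\epsilon^2\alpha_1^2}},\ \theta-\arctan(\epsilon\alpha_1)\right).$$

Let $\chi(p)$ be smooth, equal to one for $|p|\le2$, and zero near $|p|=3$. Put $X:=\chi\,(z^*-z)/\epsilon$ and $\Phi(z):=z+\epsilon X$. For every $z$, each of $y,y'$ satisfies $n>\epsilon w$ exactly when it lies on the positive side of $\Phi(z)$. This was just shown for $|p|\le2$. For $|p|>2$, both conditions reduce to $p<0$.

The vector $X$ is a smooth function of $(y,y',z,d(z),\bar t(z),\epsilon)$, so it is uniformly Lipschitz in $z$. For small $|\epsilon|$, the contraction principle makes $\Phi$ a bi-Lipschitz bijection of $\mathcal Z$. Wherever $d$ and $\bar t$ are differentiable, its Jacobian is $1+\epsilon Y$ with

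$$Y=\operatorname{div}_zX+\epsilon\det D_zX.$$

This is an amplitude by the chain rule. Substituting $\Phi(z)$ for $z$ in the kernel of $Q_0[m]$ gives (7). ■

No derivative of $Y$ in $z$ will be taken. This is why the perimeter need not be smooth.

*Lemma 2: For small $|\epsilon|$ and $f,g\in L^2(\mathcal A)$, the following hold.*

(p1) *There is a smooth $\kappa(y,y')$, independent of $\epsilon$ and $m$, such that $|Q_\epsilon[mY](f)|\le Q_\epsilon[m\kappa](f)$ for all smooth $m(z)\ge0$.*

(p2) $\|V_\epsilon f\|\le C\|f\|_{-3/2}$, *and* $|Q_\epsilon[b](f,g)|\le C\,|||b|||\,\|f\|_{-3/2}\|g\|_{-3/2}$.

(p3) *If $b$ is continuous in $z$, then $Q_\epsilon[b]\to Q_0[b]$ as $\epsilon\to0$, in the form norm induced by $\|\cdot\|_{-3/2}$.*

*Proof:* Let $c_j:=\frac12\sum_k(\sup_{z,\epsilon}|Y_{jk}|+\sup_{z,\epsilon}|Y_{kj}|)$, a rapidly decreasing sequence. Expanding $Y$ and using $2|uv|\le|u|^2+|v|^2$ gives

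$$|Q_\epsilon[mY](f)|\le\sum_jc_j\int m|V_\epsilon(e_jf)|^2dz.$$

This is (p1) with $\kappa=\sum c_je_j(y-y')$.

Taking $m=1$ in (7) now yields

$$\|V_\epsilon f\|^2\le\|V_0f\|^2+|\epsilon|\sum_jc_j\|V_\epsilon(e_jf)\|^2.$$

Iterate this inequality. The remainder after $L$ steps is at most $C(|\epsilon|\sum c_j)^L\|f\|_{L^1}^2$, which tends to zero. Since $\|e_jf\|_{-3/2}^2\le(1+|j|)^3\|f\|_{-3/2}^2$, the other terms are bounded by $C\|f\|_{-3/2}^2$ times a geometric series with ratio $|\epsilon|\sum c_j(1+|j|)^3\le1/2$. This proves the first part of (p2). Expanding $b$ proves the second.

For $b=m(z)e_j(y)\overline{e_k(y')}$ with smooth $m$, (p3) follows from (7) and (p2) applied to $e_jf$ and $e_kg$. Finite sums of such terms approximate every amplitude that is continuous in $z$ in the norm $|||\cdot|||$. ■

### C. Stability

***Theorem 1:** For every $\mathcal A$ and $\mathcal K$ as in Section II, there is $\delta_1>0$ such that, for all $0<\delta\le\delta_1$ and $f\in L^2(\mathcal K)$,*

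$$c\sqrt\delta\,\|f\|_{-3/2}\le\|s_f\|_\partial\le C\|f\|_{-3/2}. \tag{8}$$

*Moreover, $\Gamma(\delta)\le C\delta^{-1/2}$, and every link in $\mathcal A$ of length at least $\delta$ satisfies*

$$|s_f(x,x')|\le C\delta^{-1/6}\,\|f\|^{2/3}\,\|s_f\|_\partial^{1/3}. \tag{9}$$

*Proof:* See Appendix A.

The factor $\delta^{-1/2}$ is of the order of the number of Fresnel widths that fit across the area. It cannot be reduced.

*Proposition 1: If the perimeter is piecewise smooth, then $\Gamma(\delta)\asymp\delta^{-1/2}$ for all sufficiently small $\delta$.*

*Proof:* See Appendix B.

The threshold $\delta_1$ and the lower constant in (8) come from a compactness argument and are not explicit. For uniqueness alone, an explicit range is available.

*Proposition 2: Let the perimeter be piecewise analytic and $0<\delta<2\operatorname{dist}(\mathcal K,\partial\mathcal A)$. If $f\in L^2(\mathcal K)$ and $\|s_f\|_\partial=0$, then $f=0$.*

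*Proof:* See Appendix C.

A clearance exceeding a quarter wavelength thus suffices. The factor two cannot be increased in general. If $\mathcal A$ is the unit disk and $\mathcal K$ is a concentric disk of small radius $r$, every perimeter ellipse contains $\mathcal K$ once $\delta>2+2r$.

*Remark 1 (Validation):* Theorem 1 applies to the error of any estimate in $L^2(\mathcal K)$, including a low-rank plus sparse one, provided gains are predicted through (1). Validation at fresh, uniformly drawn perimeter positions estimates the perimeter error. By (3), it also controls the error of the interior map.

## IV. Estimation With Finitely Many Radios

### A. Ridge Estimator

Let the perimeter be piecewise smooth. Place $N$ radios on it, one at each endpoint of an arc and the rest evenly along the arcs, with spacings $\asymp1/N$. On each of the $M=N(N-1)/2$ links, observe $\check s=s_f+\text{noise}$. The noise variables are independent $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. Let $\|\cdot\|_M^2$ denote the mean square over these links, and define

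$$\eta:=M^{-3/2}+(\sigma^2/M)^{3/5},\qquad \hat f:=\arg\min_{g\in L^2(\mathcal K)}\ \|\check s-s_g\|_M^2+\eta\|g\|^2. \tag{10}$$

Computing $\hat f$ amounts to solving one $M\times M$ linear system.

### B. Optimality

***Theorem 2:** Let the perimeter be piecewise smooth and $0<\delta\le\delta_1$. Take suprema over $f\in L^2(\mathcal K)$ with $\|f\|\le1$.*

(i) *The estimator (10) satisfies* $\sup_f\mathbb E\|s_{\hat f}-s_f\|_{\mathcal A}^2\le C\eta/\delta$.

(ii) *Suppose $\eta\le\delta^3$. Consider any procedure that measures $M$ links of length at least $\delta$ with the same noise, choosing them anywhere in the plane, possibly adaptively and at random. Its map estimate $\hat s$ satisfies* $\sup_f\mathbb E\|\hat s-s_f\|_{\mathcal A}^2\ge c\eta$.

*Proof:* See Appendix D.

*Remark 2 (Scope):* For fixed $\delta$ the bounds match, with no logarithmic loss. Without noise, the optimal root-mean-square error is of order $N^{-3/2}$. The gap $1/\delta$ between the constants is left open. Part (ii) concerns all fields of bounded energy, so it does not exclude faster rates under structural priors such as that of [1].

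## V. Conclusion

In the ellipse model with small $\delta$, the perimeter links of any convex area stably determine the entire gain map of an SLF supported away from the boundary. For piecewise smooth perimeters, the error amplification is of exact order $\delta^{-1/2}$, and evenly spaced perimeter radios are rate-optimal for fixed $\delta$. The proofs use the sharp edge of the weight in (1). Smoothly decaying weights and fields that reach the perimeter are not covered.

## Appendix

### A. Proof of Theorem 1

Three lemmata are established first. Gårding's inequality is used in its standard form, as is the fact that the essential norm of a compactly supported pseudodifferential operator of order zero is the supremum of the modulus of its principal symbol [19].

*Lemma 3: For small $\epsilon>0$ and $f\in L^2(\mathcal K)$,*

$$\|f\|_{-3/2}\le C\epsilon^{-1}\|T_\epsilon f\|+C\|f\|_{-2}. \tag{11}$$

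*Proof:* It suffices to treat real $f$. Choose $0\le\psi\in C_c^\infty(\mathcal A)$ equal to one on $\mathcal K_2$, and let $F(z):=\int\psi\,1\{n<0\}\,dy$. This function is smooth. If $y\in\mathcal K_1$ lies on the line $z$, then

$$\nabla F(z)\cdot X_0(y,y,z)=\int\psi(p\nu+r\nu^\perp)\,(\alpha_0+\alpha_1r)\,dr\ge c. \tag{12}$$

To see the inequality, note that $\alpha_0+\alpha_1r$ is a tangent to the concave function $\frac12\sqrt{2d}\,(1-4(r-\bar t)^2/d^2)^{1/2}$. It is therefore nonnegative on the whole chord. It is at least $c$ on the part in $\mathcal K_2$, which has length at least $c$.

Put $m:=e^{\tau F}$ and $b:=\nabla m\cdot X_0-m\kappa$. Since $\kappa$ does not depend on $\tau$, (12) allows $\tau>0$ to be fixed so that $b(y,y,z)\ge1$ whenever $y\in\mathcal K_1$ lies on $z$.

Approximate $b$ in $|||\cdot|||$ by an amplitude that is smooth in $z$ and has real part at least $1/2$ at those points. By (6), Gårding's inequality applies to the approximation, with a leading constant independent of its accuracy. For a sufficiently accurate approximation, (p2) gives

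$$Q_0[b](f)\ge c\|f\|_{-3/2}^2-C\|f\|_{-2}^2.$$

Taylor expansion gives

$$m(z+\epsilon X)(1+\epsilon Y)=m+\epsilon\,(\nabla m\cdot X_0+mY)+O(\epsilon^2).$$

Hence, for small $\epsilon$ of either sign, (7) and (p1)–(p3) yield

$$\frac{Q_0[m](f)-Q_\epsilon[m](f)}{\epsilon}\ge Q_\epsilon[b](f)-C|\epsilon|\,\|f\|_{-3/2}^2\ge c\|f\|_{-3/2}^2-C\|f\|_{-2}^2.$$

Add the inequalities for $\epsilon$ and $-\epsilon$. The terms $Q_0[m]$ cancel, and the left side becomes

$$\frac1\epsilon\int m\,(T_\epsilon f)(V_{-\epsilon}f+V_\epsilon f)\,dz\le\frac C\epsilon\|T_\epsilon f\|\,\|f\|_{-3/2}.$$

Since $\|f\|_{-2}\le\|f\|_{-3/2}$, (11) follows. ■

The next lemma concerns the limiting weight $w_0:=w|_{\epsilon=0}$.

*Lemma 4: If $f\in H^{-3/2}$ is supported in $\mathcal K$ and $R_{w_0}f=0$, then $f=0$.*

*Proof:* We first show that $f\in H^{1/2}$. Let $B:=(4\pi)^{-1}R^*|D_p|$ be filtered backprojection, so that $BR=I$. Choose $\zeta\in C_c^\infty(\mathcal A)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\mathcal K$. Set

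$$a:=1-w_0/\max w_0\in[0,1-c],\qquad E:=\zeta BR_a\zeta.$$

Then $Ef=f$. By (f1) and duality, $E$ is bounded on $H^{-3/2}$ and on $H^{1/2}$.

Write $a=a^\sharp+a^\flat$, where $a^\sharp$ is a mollification in $z$. The operator $\zeta BR_{a^\sharp}\zeta$ has order zero and principal symbol $\frac12\zeta^2[a^\sharp(y,z_+)+a^\sharp(y,z_-)]$. Its essential norm is thus at most $1-c$.

Multiplication by a compactly supported Lipschitz function has essential norm on $H^{\pm1}$ at most its supremum norm, by the product rule, Rellich's theorem, and duality. Apply this to the coefficients $a^\flat_j$. The essential norm of $\zeta BR_{a^\flat}\zeta$ is then at most $C\sum_j\langle j\rangle^{2}\sup|a_j^\flat|$, which can be made arbitrarily small.

Hence $I-E$ is Fredholm of index zero on both spaces. As $H^{1/2}$ is dense in $H^{-3/2}$, the cokernel on $H^{-3/2}$ has dimension no larger than the cokernel on $H^{1/2}$. The same is then true of the kernels. The kernel on $H^{1/2}$ is contained in the other, so they coincide, and $f\in H^{1/2}$.

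Now parametrize $x,x'\in\partial\mathcal A$ by arclengths $\ell,\ell'$. For $j\ge0$, define

$$\mu_j(\ell,\ell'):=\int_0^1f((1-u)x+ux')\,u^{1/2+j}(1-u)^{1/2-j}\,du.$$

On $\mathcal K_1$, the parameter $u$ stays in a compact subinterval of $(0,1)$. Each $\mu_j$ is therefore a Radon transform with a Lipschitz weight, and $\mu_j\in H^1$ by (f1). Also, $\mu_0=R_{w_0}f/(\sqrt2\,d^{3/2})=0$.

For chords meeting $\mathcal K_1$, transversality gives $\dot x=\beta_1\dot x'+\beta_2(x'-x)$ almost everywhere, with bounded $\beta_1,\beta_2$. For smooth $f$, the derivatives $\partial_\ell\mu_{j+1}$ and $\partial_{\ell'}\mu_j$ are the integrals of $\dot x\cdot\nabla f$ and $\dot x'\cdot\nabla f$ against the same weight $u^{3/2+j}(1-u)^{1/2-j}$. Integrating by parts in $u$ gives

$$\partial_\ell\mu_{j+1}=\beta_1\partial_{\ell'}\mu_j-\beta_2\left[(j+\tfrac32)\mu_j+(j-\tfrac12)\mu_{j+1}\right]. \tag{13}$$

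Both sides are continuous from $H^{1/2}$ to $L^2$, so (13) extends to the given $f$ by mollification.

If $\mu_j=0$, then $|\partial_\ell\mu_{j+1}|\le C_j|\mu_{j+1}|$. For almost every $\ell'$, the function $\mu_{j+1}$ is absolutely continuous in $\ell$ and vanishes for $\ell$ near $\ell'$. Gronwall's inequality gives $\mu_{j+1}=0$.

By induction, all moments vanish. On almost every chord, $f\sqrt{u(1-u)}$ is thus orthogonal to all polynomials in $u/(1-u)$. The Weierstrass theorem gives $f=0$. ■

*Lemma 5: Let $\delta<\operatorname{dist}(\mathcal K,\partial\mathcal A)$ and $f\in L^2(\mathcal K)$.*

(i) $\|s_f\|_{\mathcal A}\le C\|f\|_{-3/2}$.

(ii) *Every link in $\mathcal A$ with $d\ge\delta$ satisfies* $|s_f|\le C\|f\|^{2/3}\|f\|_{-3/2}^{1/3}$.

(iii) *If $\|f\|_{\pm1}\le Lk^{\pm1}\|f\|$ for both signs and $k\ge\max\{\delta^{-1/2},4L\}$, then* $\|s_f\|_{\mathcal A}\ge c_Lk^{-3/2}\|f\|$.

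*Proof:* Let $\mathcal F$ denote the Fourier transform. Let $P_d(\rho)$ be the integral, over directions, of $|\mathcal F1\{\phi<\delta\}|^2$ at radius $\rho$. Put $h:=(a_1^2\cos^2\varphi+a_2^2\sin^2\varphi)^{1/2}$ and $\mathcal J(r):=rJ_1(r)^2$, with $J_1$ the Bessel function. Then

$$P_d(\rho)=4\pi^2\rho^{-3}\int_0^{2\pi}\frac{a_1^2a_2^2}{h^3}\,\mathcal J(\rho h)\,d\varphi. \tag{14}$$

The factor $a_1^2a_2^2/h^3$ is the radius of curvature of the ellipse and integrates to its perimeter. Since $\mathcal J$ is bounded, and $|\mathcal F1\{\phi<\delta\}|$ is at most the area,

$$P_d(\rho)\le C(d+\delta)\langle\rho\rangle^{-3}. \tag{15}$$

Parametrize all links in the plane by midpoint, direction, and length. The Jacobian $d$ cancels the normalization in (1), and Plancherel's theorem gives

$$\iint_{d\in I}|s_f|^2\,dx\,dx'=\frac1{4\pi^2}\int|\mathcal Ff(\xi)|^2\int_IP_r(|\xi|)\,dr\,d\xi. \tag{16}$$

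Taking $I=(0,2)$ proves (i).

For (ii), apply Parseval's formula to (1) and split at $|\xi|=\rho\ge1$. By (15) and $d\ge\delta$,

$$|s_f|\le C\big(\rho\|f\|_{-3/2}+\rho^{-1/2}\|f\|\big).$$

Choose $\rho=(\|f\|/\|f\|_{-3/2})^{2/3}$.

For (iii), take $I=[d_0,2d_0]$ with $d_0:=\operatorname{dist}(\mathcal K,\partial\mathcal A)/4$. An ellipse lies within distance $d+\delta/2$ of either focus, so all links contributing to (16) have their endpoints in $\mathcal A$.

For $d\in I$, (2) shows that $\partial_d\log h\asymp1$ and $h\ge c\sqrt\delta$. It also shows that, for each $\varphi$, the radius of curvature varies by a bounded factor. The integral $\int_r^{(1+c)r}\mathcal J(v)\,dv/v$ is positive and continuous in $r>0$, with a positive limit at infinity. Hence (14) gives

$$\int_IP_r(\rho)\,dr\ge c_L\rho^{-3}\quad\text{for }\rho\ge\delta^{-1/2}/(4L).$$

By Chebyshev's inequality, at least half the energy of $\mathcal Ff$ lies in $k/(2L)\le\langle\xi\rangle\le2Lk$, where $|\xi|\ge k/(4L)$. Substitution in (16) proves (iii). ■

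We now prove the theorem. The upper bound in (8) follows from (5) and (p2). If the lower bound fails for every $\delta_1$ and $c$, there are $\epsilon_i\to0$ and $f_i\in L^2(\mathcal K)$ with

$$\|f_i\|_{-3/2}=1,\qquad\epsilon_i^{-1}\|T_{\epsilon_i}f_i\|\to0.$$

A subsequence converges weakly in $H^{-3/2}$, and strongly in $H^{-2}$, to some $f$ supported in $\mathcal K$. By Lemma 3, $f\ne0$.

Let $g\in C_c^\infty(\operatorname{int}\mathcal Z)$ and write $w_0=\sum w_{0,j}(z)e_j(y)$. In $\int g\,V_0v\,dz$, substitute $p+\epsilon w$ for $p$ at fixed $y$ and $\theta$. With (p2), this gives, for $v\in L^2(\mathcal K)$ and either sign of $\epsilon$,

$$\frac1\epsilon\int g\,(V_0v-V_\epsilon v)\,dz=\sum_j\int\partial_p(gw_{0,j})\,V_\epsilon(e_jv)\,dz+O(\epsilon)\|v\|_{-3/2}. \tag{17}$$

In particular, $\int g\,(V_0-V_\epsilon)v\,dz=O(\epsilon)\|v\|_{-3/2}$. Together with (p2), this shows that $V_{\pm\epsilon_i}(e_jf_i)\to V_0(e_jf)$ weakly in $L^2$.

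Add (17) for $\epsilon=\pm\epsilon_i$ with $v=f_i$. The left side is $\epsilon_i^{-1}\int g\,T_{\epsilon_i}f_i\,dz$, which tends to zero. The right side tends to $2\langle R_{w_0}f,g\rangle$. Hence $R_{w_0}f=0$, contradicting Lemma 4.

This proves (8). Decrease $\delta_1$ if necessary so that Lemma 5 applies. Its parts (i) and (ii) give the remaining claims. ■

### B. Proof of Proposition 1

Only the lower bound remains. Choose $y_0\in\operatorname{int}\mathcal K$ and a line through $y_0$ whose endpoints lie in the interiors of smooth arcs. Near that line, $w$ is smooth in $z$. The Hamiltonian $|\xi|\,w_0(y,z_+(y,\xi))$ is smooth, positive, and homogeneous of degree one there. The method of characteristics gives a smooth $S$ near $y_0$, vanishing on the line, with

$$|\nabla S|\;w_0(y,z_+(y,\nabla S))=\pi. \tag{18}$$

Let $f:=\zeta e^{iS/\epsilon}$, where $\zeta\ne0$ is a fixed smooth cutoff supported close to $y_0$. In the coordinates $(t,n)$ of any line $z$, substituting $n=\epsilon v$ gives

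$$T_\epsilon f(z)=\epsilon\int e^{iS(t,0)/\epsilon}\,a(t,z,\epsilon)\,dt,\qquad a:=\int_{-w}^{w}\zeta(t,\epsilon v)\,e^{i[S(t,\epsilon v)-S(t,0)]/\epsilon}\,dv.$$

The function $a$ is smooth in $(t,\epsilon)$, uniformly in $z$, and

$$a(t,z,0)=2\zeta\,\frac{\sin(w_0S_n)}{S_n}.$$

Where $S_t=0$, the line is normal to $\nabla S$, so $a(t,z,0)=0$ by (18). Near those points all functions are smooth in $z$. Moreover, $S_t$ has nonzero differential there, as is seen by rotating the line about the point. Therefore $a=S_tb_1+\epsilon b_2$, where $b_1,b_2$ and their $t$-derivatives are uniformly bounded.

Integrating the first term by parts in $t$ gives

$$T_\epsilon f=\epsilon^2R_b(\tilde\zeta e^{iS/\epsilon}),\qquad b=i\partial_tb_1+b_2,$$

where the fixed cutoff $\tilde\zeta$ equals one near $\operatorname{supp}\zeta$. Since $\nabla S\ne0$, both $f$ and $\tilde\zeta e^{iS/\epsilon}$ have $H^{\pm1}$ norms $O(\epsilon^{\mp1})$. Interpolation and (f1) yield $\|s_f\|_\partial\le C\epsilon^{5/2}$.

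On the other hand, Lemma 5(iii) with $k=1/\epsilon$ gives $\|s_f\|_{\mathcal A}\ge c\epsilon^{3/2}$. Either the real or the imaginary part of $f$ thus shows that $\Gamma(\delta)\ge c/\epsilon$. ■

### C. Proof of Proposition 2

We use the following special case of [13, Thm. 1.3]. Let $\phi(y,\ell,\ell')$ be analytic for $y$ in an open set $U$ and $(\ell,\ell')$ near a given pair. On $\{\phi=\delta\}$, suppose that $\nabla_y\phi$, $\phi_\ell$, and $\phi_{\ell'}$ are nonzero. Suppose also that $\phi_\ell/\phi_{\ell'}$ is injective with nonzero derivative along the curve of the given pair. This is the Bolker condition. Let $f$ have compact support in $U$, and let its integrals over all nearby curves, with an analytic nonvanishing weight, be zero. If $f$ vanishes on one side of the curve near one of its points, then $f$ vanishes near that point.

To check the hypotheses, take $y\in\mathcal A$ on the left of the directed chord $xx'$. Let $\vartheta,\vartheta'$ be the angles of the triangle $xx'y$ at $x,x'$. Let $\beta,\beta'$ be the angles between the chord and the boundary tangents at $x,x'$, measured on the right of the chord. Convexity gives $\beta+\vartheta<\pi$ and $\beta'+\vartheta'<\pi$, and

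$$|\phi_\ell|=\cos\beta-\cos(\beta+\vartheta)>0,\qquad|\phi_{\ell'}|=\cos\beta'-\cos(\beta'+\vartheta')>0.$$

On the ellipse, $\tan(\vartheta/2)\tan(\vartheta'/2)=\delta/(2d+\delta)$, so $\vartheta'$ decreases as $\vartheta$ increases. Thus $|\phi_\ell/\phi_{\ell'}|$ has a positive derivative throughout the interval of $\vartheta$ on which the two angle inequalities hold. The Bolker condition follows on the left of the chord.

Suppose $\Sigma:=\operatorname{supp}f$ is nonempty. Call a perimeter link *clear* if $\Sigma$ lies strictly on its left and $\min_\Sigma\phi>\delta$. Fix $x$ in the interior of an analytic arc and move $x'$ counterclockwise from $x$. The link is initially clear, because its ellipse lies within distance $d+\delta/2$ of $x$. It is not clear at the end of the circuit, when $\Sigma$ lies on its right.

Let $x'_*$ be the first position at which the link is not clear. The line $xx'_*$ meets $\mathcal A$ only inside the ellipse, so $\Sigma$ is still strictly on the left. Hence $\min_\Sigma\phi=\delta$. Since $\phi_\ell\ne0$ at a minimizer, there is $\tilde x$ arbitrarily near $x$ with $\min_\Sigma\phi(\cdot,\tilde x,x'_*)<\delta$.

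Take $x'$ slightly before $x'_*$ and in the interior of an analytic arc. Then $\min_\Sigma\phi$ exceeds $\delta$ for $(x,x')$ and is below $\delta$ for $(\tilde x,x')$. By continuity, some intermediate pair has $\min_\Sigma\phi=\delta$. Both its foci lie inside analytic arcs, and $\Sigma$ lies strictly on its left.

Let $U\subset\mathcal A$ be a small neighborhood of $\Sigma$ on that side. Differentiating $\int_{\phi<\delta}f=0$ in $\ell$ shows that the nearby curve integrals with weight $\phi_\ell/|\nabla_y\phi|$ vanish. Also, $f=0$ inside the ellipse. The quoted theorem makes $f$ vanish near a point of $\Sigma$, a contradiction. ■

### D. Proof of Theorem 2

*Part (i).* On each rectangle of parameters $(\ell,\ell')$ formed by two smooth arcs, we claim that

$$\|s_g\|_{H^{3/2}}\le C\|g\|,\qquad g\in L^2(\mathcal K). \tag{19}$$

For chords meeting $\mathcal K_2$, the function $\Psi:=n\mp\epsilon w$ is smooth in $(\ell,\ell')$ on the rectangle, and $\partial_n\Psi=1$. Thus, for smooth $g$ and a smooth weight $a$,

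$$\partial_\ell\int ag\,1\{\Psi>0\}\,dy=\int\big[a_\ell\,g-\partial_n(a\Psi_\ell\,g)\big]\,1\{\Psi>0\}\,dy.$$

The same holds for $\ell'$. Let $\zeta$ be a cutoff supported in $\mathcal K_1$ and equal to one on $\mathcal K$. Apply the identity twice, expand the weights in the $e_j$, and use (p2). This shows that $g\mapsto s_{\zeta g}$ is bounded from $H^{1/2}$ to $H^2$. It is also bounded from $H^{-3/2}$ to $L^2$, and interpolation gives (19).

On a shape-regular cell of diameter $h$, bilinear interpolation $\mathcal I$ satisfies

$$\sup|v-\mathcal Iv|^2\le Ch\,|v|_{H^{3/2}}^2, \tag{20}$$

by Sobolev embedding and the fractional Bramble–Hilbert lemma [20]. Sum (20) over the grid of radio pairs, noting that $s_g$ vanishes near the diagonal. With (8) and (19), this gives

$$\delta\|g\|_{-3/2}^2\le C\|s_g\|_\partial^2\le C\big(\|s_g\|_M^2+N^{-3}\|g\|^2\big)\le C\langle(G+\eta)g,g\rangle, \tag{21}$$

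where the self-adjoint operator $G$ is defined by $\langle Gg,g\rangle=\|s_g\|_M^2$.

Next apply (20) on a grid of mesh $\asymp1/k$ with $k\le N$. Each cell contains at most a fraction $C/k^2$ of the links, so $\|s_g-\mathcal Is_g\|_M^2\le Ck^{-3}\|g\|^2$. The interpolant has $O(k^2)$ parameters, and $G$ has rank at most $M$. Hence the $j$th eigenvalue of $G$ is at most $Cj^{-3/2}$, and

$$\operatorname{tr}\,G(G+\eta)^{-1}\le C\eta^{-2/3}.$$

The error of (10) is $g=(G+\eta)^{-1}(\upsilon-\eta f)$, where $\upsilon$ is centered with covariance $\sigma^2G/M$. Therefore

$$\mathbb E\langle(G+\eta)g,g\rangle\le\eta\|f\|^2+C\frac{\sigma^2}M\eta^{-2/3}\le C\eta.$$

Combining this with (21) and Lemma 5(i) proves (i).

*Part (ii).* Set $k:=C_1\min\{M^{1/2},(M/\sigma^2)^{1/5}\}$, with $C_1$ a large constant. Then $k\ge1/\delta$ and $k^{-3}\asymp\eta$.

Fix $\psi=\partial_1\psi_0$ with $\psi_0\in C_c^\infty((0,1)^2)$ and $\|\psi\|=1$. The functions $\psi_j(y):=k\psi(ky-j)$ whose grid squares lie in $\mathcal K$ form an orthonormal system of size $D\asymp k^2$. Every $f_v:=\sum v_j\psi_j$ satisfies $\|f_v\|_{\pm1}\le Ck^{\pm1}|v|$. By Lemma 5(iii),

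$$\|s_{f_v}\|_{\mathcal A}\ge ck^{-3/2}|v|. \tag{22}$$

A link measures $q\cdot v$ plus noise, where $q_j=s_{\psi_j}(x,x')$. Since $\psi_j$ has mean zero, $q_j$ vanishes unless the boundary of the ellipse meets its square. There are at most $C(1+k(d+\delta))\le Ckd$ such squares, and each has $q_j^2\le C/(k^2d)$. Thus $|q|^2\le C/k$.

Give $v$ the prior $\mathcal N(0,I/(4D))$. The choice of each link depends only on past observations and independent randomness. The posterior is therefore Gaussian, with covariance

$$\Big(4D\,I+\sigma^{-2}\sum_{i=1}^Mq^{(i)}q^{(i)\top}\Big)^{-1},$$

understood as a limit when $\sigma=0$.

For large $C_1$, either $D\ge2M$ or $\sigma^{-2}\sum_i|q^{(i)}|^2\le D^2$. In both cases, at least $D/2$ eigenvalues of this covariance are at least $1/(6D)$. The Bayes risk for estimating $v$ is thus at least $1/12$.

For an estimator $\hat v$ with values in the unit ball, the event $|v|>1$ contributes at most $\mathbb E[(1+|v|)^2\,1\{|v|>1\}]$ to that risk. This is below $1/24$ for large $D$. Hence

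$$\sup_{|v|\le1}\mathbb E|\hat v-v|^2\ge1/24.$$

Finally, given $\hat s$, let $\hat v$ minimize $\|\hat s-s_{f_v}\|_{\mathcal A}$ over the unit ball. By (22) and the triangle inequality, $ck^{-3/2}|\hat v-v|\le2\|\hat s-s_{f_v}\|_{\mathcal A}$ whenever $|v|\le1$. Squaring and taking expectations proves (ii). ■
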